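# Implicit Constraints for Problems of Bolza on Borel Sets, with a Converse to Rademacher's Theorem

Claude

*Autonomous unpublished manuscript*

When the arcs in a problem of Bolza pass through a thin set, their velocities are restricted even if no restriction has been written down. These implicit constraints are characterized for an arbitrary Borel set $E\subset R^n$ and every $0\le k<n$. Suppose that each measure on the space of arcs admits a field of subspaces of dimension at most $k$ containing almost all of its velocities over $E$. Then one Borel field of this kind serves for all arcs. Equivalently, there is a Lipschitz mapping $R^n\to R^n$ whose directional derivatives, at every point of $E$, exist only along such a field.

The proof uses convex duality and a capacity defined by dynamic programming. It produces approximate multipliers for the state constraint which are gradients on a neighborhood of $E$. With a theorem of De Philippis and Rindler, the case $k=n-1$ shows that every Lebesgue null set lies in the set of nondifferentiability of a Lipschitz mapping $R^n\to R^n$. The case $k=0$ shows that purely unrectifiable Borel sets are uniformly so. These two consequences had been announced by others.

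## 1. INTRODUCTION

In [1], Rockafellar reduced a wide class of control problems to the minimization of

$$\Phi(x)=\int_0^1L(t,x(t),\dot x(t))\,dt+l(x(0),x(1))$$

over all *arcs*, that is, absolutely continuous functions $x:[0,1]\to R^n$. The constraints are implicit in the infinite values of $L$ and $l$.

The model also contains implicit constraints of a second kind, because a restriction on position entails a restriction on velocity. If $E$ is a smooth surface, $\dot x(t)$ is tangent to $E$ at almost all times when $x(t)\in E$. The values of $L$ at other velocities over $E$ have no influence on $\Phi$. The normals to $E$ are the multipliers for the constraint $x(t)\in E$, and they can be realized by gradients. The sets occurring in [1] need not be smooth, or even closed. Our aim is to determine what remains of this picture when $E$ is only a Borel set.

A *field* on $E$ assigns to each $z\in E$ a linear subspace $\tau(z)\subset R^n$, the orthogonal projection on $\tau(z)$ being a Borel function of $z$. It is a *$k$-field* if $\dim\tau(z)\le k$ everywhere. An arc *obeys* $\tau$ if

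$$\dot x(t)\in\tau(x(t))\quad\text{for almost every }t\text{ such that }x(t)\in E.$$

If all arcs obey $\tau$, one may redefine $L(t,z,v)$ as $+\infty$ for $z\in E$, $v\notin\tau(z)$, without changing $\Phi$.

An *ensemble* is a finite Borel measure on $C([0,1];R^n)$ carried by the arcs. Existence Theorem 1 says that if each ensemble has a $k$-field on $E$ obeyed by almost all of its arcs, then a single $k$-field is obeyed by every arc. Moreover, this field is enforced by a Lipschitz mapping $f:R^n\to R^n$ which, at every point of $E$, has no derivative in any direction outside the field. The Multiplier Theorem of Section 3 is the dual result, and holds for any compact convex set of multipliers. These theorems concern the structure of the model and do not assert the existence of minimizers.

Such fields were introduced by Alberti, Csörnyei and Preiss [2, 3], who settled the case of null sets in the plane. In higher dimensions they announced that sets of nondifferentiability are characterized by a stronger, uniform kind of field (see Corollary 2 of Section 4). They left open which sets have one. An affirmative answer for null sets, with $k=n-1$, was announced by Csörnyei and Jones. One for purely unrectifiable sets, with $k=0$, was announced by Máthé. See the accounts in [4, 5]; we know of no published proofs. Both results follow from ours. To our knowledge, the characterization for general $k$ and the Multiplier Theorem are new.

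For a *single* measure on $R^n$ there is a complete theory, due to Alberti and Marchese [6] and De Philippis and Rindler [4]; see also [7, 8]. It permits an exceptional set depending on the measure. The difficulty here is that uncountably many exceptional sets must be dealt with at once. For compact $E$, a minimax argument is available. For Borel $E$, we enlarge a compact family of measures so that its members can be spliced together at every scale. The upper probability of the enlarged family is a Choquet capacity, as in the theory of gambling [9]. The mapping $f$ is then built from small orthogonal increments, an idea going back to Nash [10].

## 2. REDUCTION TO FLOWS

Vectors and $m\times n$ matrices carry the Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. For a measure $T$ with such values, $|T|$ is the variation, $\|T\|$ the total mass, and $\vec T=dT/d|T|$.

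A *flow* is an $m\times n$ matrix measure $T$ on $R^n$, of compact support, for which there is a finite $R^m$-valued measure $\operatorname{div}T$ satisfying

$$\int\langle\nabla g,dT\rangle=-\int g\cdot d(\operatorname{div}T)\qquad\text{for all smooth }g:R^n\to R^m.$$

If $\chi$ is smooth, then $\chi T$ is a flow with divergence $\chi\operatorname{div}T+T\nabla\chi$.

**PROPOSITION 1.** *For each flow $T$ there is an ensemble $\eta$ with the following property. If a field $\tau$ on a Borel set $E$ is obeyed by $\eta$-almost every arc, then the rows of $\vec T(z)$ belong to $\tau(z)$ for $|T|$-almost every $z\in E$.*

*Proof.* By adding the ensembles for the separate rows, we may assume $m=1$. If $\operatorname{div}T=0$, Smirnov's theorem [11] gives an ensemble with $\iint|\dot x|\,dt\,d\eta<\infty$ such that

$$\int p\cdot dT=\iint_0^1p(x(t))\cdot\dot x(t)\,dt\,d\eta(x)\tag{2.1}$$

for all bounded Borel $p$. (This is also the stationary case of [12, Theorem 8.2.1].)

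In general, $\operatorname{div}T$ has integral zero. Adding to $T$ the integral of the oriented segments $[0,z]$ with respect to $\operatorname{div}T$ therefore produces a flow without divergence. Restoring these segments with the opposite orientation, we again obtain (2.1).

Now let $p(z)$ be the projection of a fixed vector on $\tau(z)^\perp$ for $z$ in a Borel subset of $E$, and zero elsewhere. The right side of (2.1) vanishes, and the conclusion follows. ∎

The next result is needed only for the application to null sets.

**PROPOSITION 2** [4, Theorem 1.1 and Corollary 1.13]. *If $T$ is an $n\times n$ flow and $E$ is a Borel set of Lebesgue measure zero, then $\operatorname{rank}\vec T\le n-1$ at $|T|$-almost every point of $E$.*

Let $D$ be a nonempty compact convex set of $m\times n$ matrices, with support function

$$h(Y)=\max\{\langle P,Y\rangle\mid P\in D\}.$$

The set $D^0=\operatorname{co}(D\cup\{0\})$ has support function $h^+=\max\{h,0\}$. We say that $E$ satisfies the *support condition* for $D$ if, for every $m\times n$ flow $T$,

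$$h(\vec T(z))\ge0\qquad\text{for }|T|\text{-almost every }z\in E.$$

This holds in particular if at almost every such $z$ some element of $D$ is orthogonal to $\vec T(z)$. That element may be thought of as a multiplier, and it is allowed to depend on $T$.

For measures on a closed ball $Z$, define the seminorm

$$q(T)=\sup\Big\{\int\langle\nabla g,dT\rangle\ \Big|\ g\text{ smooth},\ |g|\le1\text{ and }|\nabla g|\le1\text{ on }Z\Big\}\le\|T\|.$$

**PROPOSITION 3.** (i) *For each $c$, the flows on $Z$ with $\|\operatorname{div}T\|\le c$ form a totally bounded set for $q$.*

(ii) *Let $E$ satisfy the support condition for $D$. Let $T^j$ be flows on $Z$ with $\sum_jq(T^{j+1}-T^j)<\infty$, and let $T$ be the weak\* limit of a subsequence. Then $\int_Eh(\vec T)\,d|T|\ge0$.*

*Proof.* By Ascoli's theorem, the functions $g$ in the definition of $q$ form a totally bounded subset of $C(Z;R^m)$. Thus on the set in (i), $q$-distances are determined to any prescribed accuracy by finitely many of the bounded quantities $\int g\cdot d(\operatorname{div}T)$. This proves (i).

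For (ii), apply the Hahn–Banach theorem to the subspace of pairs $(g,\nabla g)$. It gives measures $S_j,\nu_j$ on $Z$ with $\|S_j\|+\|\nu_j\|\le q(T^{j+1}-T^j)$ and

$$\int\langle\nabla g,d(T^{j+1}-T^j)\rangle=\int\langle\nabla g,dS_j\rangle+\int g\cdot d\nu_j.$$

Summation shows that $T-\sum_{j\ge J}S_j$ is a flow, with divergence $\operatorname{div}T^J-\sum_{j\ge J}\nu_j$. Hence $T$ is a limit of flows in the mass norm. The integral in (ii) is continuous in that norm, since $h$ is Lipschitz and positively homogeneous. ∎

## 3. MULTIPLIERS FOR A BOREL STATE CONSTRAINT

**MULTIPLIER THEOREM.** *Let $D$ be a nonempty compact convex set of $m\times n$ matrices. A Borel set $E\subset R^n$ satisfies the support condition for $D$ if and only if the following is true.*

*For every open $G\supset E$ and continuous $\delta:G\to(0,\infty)$, there are a locally Lipschitz function $g:G\to R^m$ and an open set $U$, with $E\subset U\subset G$, such that*

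1. *$|g|\le\delta$ on $G$;*
2. *$\operatorname{dist}(\nabla g,D^0)\le\delta$ almost everywhere on $G$;*
3. *$g$ is smooth on $U$, and $\operatorname{dist}(\nabla g,D)\le\delta$ throughout $U$.*

The proof needs two propositions. The first is a form of the capacitability theorem of gambling theory [9]. We include a proof, whose main step is a zero–one argument of the kind found in [13].

Consider a rooted tree in which each node has a finite nonempty set of successors. Let $\Omega$ be the compact space of infinite branches, $\omega_j$ the node of depth $j$ on $\omega$, and $[a]$ the set of branches through $a$. Suppose each node $a$ is given a nonempty closed set $\Pi_a$ of probability distributions on its successors. A *strategy* $\sigma$ selects an element of every $\Pi_a$, and so determines a probability measure $\mathbb P_\sigma$ on $\Omega$.

**PROPOSITION 4.** *Let $X\subset\Omega$ be a Borel set with $\mathbb P_\sigma(X)=0$ for every $\sigma$. For each $\varepsilon>0$ there is an open set $O\supset X$ such that $\mathbb P_\sigma(O)\le\varepsilon$ for every $\sigma$.*

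*Proof.* Let $\mathbb P^a_\sigma$ be the law of the process started at $a$. For arbitrary $B\subset\Omega$, put

$$c_a(B)=\inf\big\{\sup_\sigma\mathbb P^a_\sigma(O)\ \big|\ O\text{ open},\ O\supset B\cap[a]\big\},$$

and write $c$ when $a$ is the root. The function $c$ is monotone, countably subadditive, and continuous along decreasing sequences of compact sets. Since strategies can be chosen independently below different successors $b$ of $a$,

$$\sum_bp_b\,c_b(B)\le c_a(B)\qquad(p\in\Pi_a).\tag{3.1}$$

We show that $c$ is continuous along any increasing sequence $B_l\uparrow B$. Put $u(a)=\lim_lc_a(B_l)$. By (3.1), $u(\omega_j)$ is a nonnegative supermartingale under every $\mathbb P_\sigma$. Fix $0<\alpha<1$. The maximal inequality shows that the open set

$$O=\{\omega\mid u(\omega_j)>\alpha\text{ for some }j\}$$

satisfies $c(O)\le\alpha^{-1}\lim_lc(B_l)$.

Let $B'=B_l\setminus O$. At every node, either $[a]\cap B'$ is empty or $u(a)\le\alpha$. Thus $c_a(B')\le\alpha$ for all $a$. Take $\alpha<\alpha'<1$, and write an arbitrary open $O'\supset B'$ as a disjoint union of sets $[a]$. In each of them choose an open $O_a\supset B'\cap[a]$ with $\sup_\sigma\mathbb P^a_\sigma(O_a)\le\alpha'$. Then

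$$\mathbb P_\sigma\Big(\bigcup_aO_a\Big)\le\alpha'\,\mathbb P_\sigma(O')\qquad\text{for all }\sigma.$$

Hence $c(B')\le\alpha'c(B')$, so $c(B')=0$. Subadditivity gives $c(B)\le c(O)$. Letting $\alpha\uparrow1$, we obtain $c(B)=\lim c(B_l)$.

Thus $c$ is a capacity. By Choquet's theorem [14, Theorem 30.13], $c(X)$ is the supremum of $c(K)$ over compact $K\subset X$. For such $K$, choose sets $C_l\downarrow K$ which are both open and closed. The functions $\sigma\mapsto\mathbb P_\sigma(C_l)$ are continuous on the compact space $\prod_a\Pi_a$ and decrease to zero. By Dini's theorem, $c(K)=0$. Therefore $c(X)=0$. ∎

**PROPOSITION 5.** *Assume $|P|\le1$ for all $P\in D$. Let $E$ be a Borel subset of a closed ball $Z$ satisfying the support condition, and let $\varepsilon>0$. There is an open set $U\supset E$ such that*

$$\int_Kh(\vec T)\,d|T|+\int_{Z\setminus K}h^+(\vec T)\,d|T|\ge-3\varepsilon\tag{3.2}$$

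*for every Borel set $K\subset U$ and every flow $T$ on $Z$ with $\|T\|+\|\operatorname{div}T\|\le1$.*

*Proof.* Denote this family of flows by $\mathcal K$.

*Step 1: construction of a tree.* For each $j\ge1$ choose finitely many smooth functions $\phi_{j,r}\ge0$, with sum 1 on $Z$ and supports of diameter at most $2^{-j}$. For a word $s=(r_1,\dots,r_j)$ of length $|s|=j\ge1$, put

$$\chi_s=\phi_{1,r_1}\cdots\phi_{j,r_j},\qquad Z_s=Z\cap\operatorname{supp}\chi_s,\qquad m_s(T)=\|\chi_sT\|.$$

Choose $\kappa_s>0$ with $\sum_s\kappa_s\le\varepsilon$. Call $s$ *live* for $T\in\mathcal K$ if

$$m_s(T)\ge\kappa_s\qquad\text{and}\qquad h\Big(\int\chi_s\,dT\Big)\le-\varepsilon\,m_s(T).$$

In that case write $T_s=\chi_sT/m_s(T)$.

For fixed $s$, the flows $T_s$ have uniformly bounded divergence. By Proposition 3(i), there is a finite, possibly empty, set $\mathcal N_s$ of them such that each $T_s$ is within $q$-distance $2^{-|s|}$ of $\mathcal N_s$. Every $N\in\mathcal N_s$ satisfies

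$$\operatorname{supp}N\subset Z_s,\qquad\|N\|=1,\qquad h(N(Z))\le-\varepsilon.\tag{3.3}$$

The *proper nodes* of depth $j$ are the sequences

$$a=((r_1,N_1),\dots,(r_j,N_j)),\qquad N_l\in\mathcal N_{(r_1,\dots,r_l)}.$$

Put $N_a=N_j$ and $Z_a=Z_{(r_1,\dots,r_j)}$, and pick $z_a\in Z_a$. The root is the empty sequence, with $N_a=0$. The successors of a proper node are its proper extensions $b$ by one step, together with a terminal node $\dagger$ which begins an infinite unbranched chain.

At a proper node of depth $j$, let $\Pi_a$ consist of the distributions $p$ satisfying

$$q\Big(N_a-\sum_bp_bN_b\Big)\le2^{1-j}+p_\dagger.\tag{3.4}$$

This set is closed and contains the distribution with $p_\dagger=1$. At the root, (3.4) imposes no restriction.

Let $\Omega_*$ be the compact set of branches consisting of proper nodes. For $\omega\in\Omega_*$, the sets $Z_{\omega_j}$ decrease to a point $\pi(\omega)$, and $\pi$ is continuous. Let $\mu_\sigma$ be the image under $\pi$ of $\mathbb P_\sigma$ restricted to $\Omega_*$. By dominated convergence,

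$$\sum_{|a|=j}\mathbb P_\sigma([a])\,\psi(z_a)\longrightarrow\int\psi\,d\mu_\sigma\qquad(\psi\in C(Z)).\tag{3.5}$$

Here and below such sums extend over the proper nodes of depth $j$.

*Step 2: no strategy charges $E$.* Fix $\sigma$, and put

$$T^j=\sum_{|a|=j}\mathbb P_\sigma([a])\,N_a.$$

These are flows of mass at most 1. By (3.4), $q(T^j-T^{j+1})$ is at most $2^{1-j}$ plus the probability of termination at step $j+1$. These bounds are summable. Let $T^\infty$ be the weak\* limit of a subsequence.

For $P\in D$ and continuous $\psi\ge0$, (3.3) gives

$$\int\psi\,\langle P,dT^j\rangle\le-\varepsilon\sum_{|a|=j}\mathbb P_\sigma([a])\,\psi(z_a)+o(1).$$

By (3.5), $\langle P,T^\infty\rangle\le-\varepsilon\mu_\sigma$ as measures. Take densities with respect to $|T^\infty|+\mu_\sigma$, and then the supremum over a countable dense subset of $D$. Together with Proposition 3(ii), this yields

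$$0\le\int_Eh(\vec T^{\,\infty})\,d|T^\infty|\le-\varepsilon\mu_\sigma(E).$$

Thus $\mathbb P_\sigma(\pi^{-1}E)=0$ for all $\sigma$. Choose $O\supset\pi^{-1}E$ by Proposition 4, and set

$$U=R^n\setminus\pi(\Omega_*\setminus O).$$

Then $U$ is open, $U\supset E$, and $\pi^{-1}U\subset O$. Consequently

$$\mu_\sigma(U)\le\varepsilon\qquad\text{for every }\sigma.\tag{3.6}$$

*Step 3: each flow gives a strategy.* Fix $T\in\mathcal K$, write $m_s=m_s(T)$, and put $m_\emptyset=1$. A word *survives* if all its nonempty initial segments, including itself, are live. It is *stopped* if it is not live but its immediate predecessor survives.

For each nonempty surviving $s$, select an element of $\mathcal N_s$ within $2^{-|s|}$ of $T_s$. These selections associate a node $a(s)$ with each surviving word. At $a(s)$, assign probability $m_{sr}/m_s$ to $a(sr)$ whenever $sr$ survives, and assign the remainder to $\dagger$. At all other proper nodes put $p_\dagger=1$.

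For $|s|=j\ge1$, the measure

$$T_s-\sum_{sr\text{ surviving}}\frac{m_{sr}}{m_s}\,T_{sr}$$

has mass $p_\dagger$. Replacing these flows by the selected ones introduces an error of at most $2^{-j}+2^{-j-1}$ in $q$. So (3.4) holds, and we have defined a strategy $\sigma$.

The sum of $\chi_s$ over the surviving words of length $j$ decreases on $Z$ to a function $\theta$, and

$$1=\theta+\sum_{s\text{ stopped}}\chi_s\qquad\text{on }Z.$$

Since $\mathbb P_\sigma([a(s)])=m_s$, (3.5) shows that $\mu_\sigma=\theta|T|$.

Let $e$ be the integrand in (3.2). We have $e\ge h(\vec T)\ge-1$, and $e\ge0$ outside $U$. By (3.6), $\int\theta e\,d|T|\ge-\varepsilon$. For a stopped word, Jensen's inequality and the failure of liveness give

$$\int\chi_se\,d|T|\ge h\Big(\int\chi_s\,dT\Big)\ge-\kappa_s-\varepsilon m_s.$$

The sum of these bounds is at least $-2\varepsilon$. This proves (3.2). ∎

*Proof of the Multiplier Theorem.* After scaling, we may assume $|P|\le1$ on $D$. Suppose the support condition holds.

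First let $E$ lie in a closed ball $Z$. Take $\varepsilon>0$, the set $U$ of Proposition 5, and a compact set $K\subset U\cap Z$. Let $\mathcal V$ be the nonempty open convex set of pairs $(u,W)$ of continuous functions on $Z$ such that

$$|u|<4\varepsilon,\qquad\operatorname{dist}(W,D^0)<4\varepsilon\ \text{ on }Z,\qquad\operatorname{dist}(W,D)<4\varepsilon\ \text{ on }K.$$

We claim that $\mathcal V$ contains a pair $(g,\nabla g)$ with $g$ smooth.

Otherwise, a nonzero pair of measures $(\nu,T)$ annihilates all such pairs and is nonpositive on $\mathcal V$. Then $T$ is a flow with divergence $\nu$, and we may assume $\|T\|+\|\nu\|=1$.

The left side of (3.2) is a limit of integrals $\int\langle W,dT\rangle$, with $W$ continuous, $W(Z)\subset D^0$ and $W(K)\subset D$. This is an instance of the conjugacy formula of [15], but it can be seen directly by taking $W=\rho W_1$. Here $W_1:Z\to D$ is a continuous approximation, in $L^1(|T|)$, to a measurable maximizer of $\langle\cdot,\vec T\rangle$ over $D$. The continuous function $\rho:Z\to[0,1]$ equals 1 on $K$ and approximates the characteristic function of $K\cup\{h(\vec T)>0\}$.

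Adding to $(0,W)$ arbitrary perturbations of size less than $4\varepsilon$ in each component, we find that the supremum of $(\nu,T)$ on $\mathcal V$ is at least $4\varepsilon-3\varepsilon>0$. This contradiction proves the claim.

Exhaust $U\cap Z$ by compact sets $K$. A subsequence of the resulting functions converges uniformly on $Z$, with weak\* convergence of gradients. By convexity, the Lipschitz limit $g$ satisfies $|g|\le4\varepsilon$ and

$$\operatorname{dist}(\nabla g,D^0)\le4\varepsilon\ \text{ a.e. on }Z,\qquad\operatorname{dist}(\nabla g,D)\le4\varepsilon\ \text{ a.e. on }U\cap Z.$$

Now consider general $E$, $G$ and $\delta$. Take a locally finite smooth partition of unity $(\psi_l)_{l\ge1}$ on $G$, with $\operatorname{supp}\psi_l$ interior to a closed ball $Z_l\subset G$. Construct $g_l,U_l$ for $E\cap Z_l$, using $\varepsilon_l$ so small that

$$4\varepsilon_l\,(1+\sup|\nabla\psi_l|)\le2^{-l-1}\min_{Z_l}\delta.$$

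Put

$$g=\sum_l\psi_lg_l,\qquad U=G\setminus\bigcup_l(\operatorname{supp}\psi_l\setminus U_l).$$

The set $U$ is open and contains $E$. By convexity, the three required estimates hold with $\delta/2$ in place of $\delta$, the last one almost everywhere on $U$.

To obtain smoothness, take a locally finite smooth partition of unity $(\psi'_l)$ with compact supports in $U$. Put $\tilde g=\sum_l\psi'_l\,(g*\rho_l)$ on $U$, where the $\rho_l$ are mollifiers. Then

$$\nabla\tilde g=\sum_l\psi'_l\,(\nabla g*\rho_l)+\sum_l(g*\rho_l-g)\otimes\nabla\psi'_l.$$

If the radii of the mollifiers are small enough, then on $U$

$$\operatorname{dist}(\nabla\tilde g,D)\le\delta,\qquad|\tilde g-g|\le\min\{\delta/2,\ \operatorname{dist}(\cdot,R^n\setminus U)\}.$$

Set $\tilde g=g$ on $G\setminus U$. The difference $\tilde g-g$ is continuous and vanishes off $U$. Its gradient in $U$ is bounded on compact subsets of $G$. Hence it is locally Lipschitz on $G$, with zero gradient almost everywhere off $U$. Thus $\tilde g$ has all the stated properties.

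For the converse, take $G=R^n$ and $\delta$ constant. Let $T$ be a flow and $K\subset E$ compact. Mollifying $g$ preserves the first two estimates everywhere and, for small radii, the third on $K$. For smooth $\psi$ with $0\le\psi\le1$ and $\psi=1$ on $K$, testing against $\psi T$ gives

$$-\delta\|\operatorname{div}(\psi T)\|\le\int_Kh(\vec T)\,d|T|+\int_{R^n\setminus K}\psi\,h^+(\vec T)\,d|T|+\delta\|T\|.$$

Let $\delta\downarrow0$, and then let $\psi$ decrease to the characteristic function of $K$. Since $K$ was arbitrary, the support condition follows. ∎

**COROLLARY.** *Let $m=1$, let $E$ satisfy the support condition for $D$, and put $d(v)=\min_{p\in D}p\cdot v$. For each $\delta>0$ there is an open set $U\supset E$ such that every arc with $d(\dot x)\ge0$ almost everywhere satisfies*

$$\int_{\{t\,\mid\,x(t)\in U\}}d(\dot x(t))\,dt\le\delta\Big(2+\int_0^1|\dot x(t)|\,dt\Big).\tag{3.7}$$

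*Proof.* Apply the theorem with $G=R^n$, and let $g_r$ be the mollification of $g$ at radius $r$. Then $\nabla g_r(x)\cdot\dot x+\delta|\dot x|$ is nonnegative, and its integral is at most the right side of (3.7). When $x(t)\in U$, it is at least $d(\dot x(t))$ for small $r$. Apply Fatou's lemma. ∎

## 4. EXISTENCE OF IMPLICIT CONSTRAINTS

We write $f'(z;v)$ for the one-sided directional derivative.

**EXISTENCE THEOREM 1.** *Let $E\subset R^n$ be a Borel set and let $0\le k<n$. The following are equivalent.*

(a) *Each ensemble $\eta$ has a $k$-field on $E$ which is obeyed by $\eta$-almost every arc.*

(b) *For each $n\times n$ flow $T$, one has $\operatorname{rank}\vec T\le k$ at $|T|$-almost every point of $E$.*

(c) *There is a $k$-field on $E$ obeyed by every arc.*

(d) *There are a $k$-field $\tau$ on $E$ and a Lipschitz mapping $f:R^n\to R^n$ such that $f'(z;v)$ fails to exist whenever $z\in E$ and $v\notin\tau(z)$.*

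*When these conditions hold, $f$ can be chosen with the following further property. For every orthogonal projection $P$ of rank $k+1$, the mapping $Pf$ is differentiable at no point of $E$.*

*Proof.* Assume (d), and let $x$ be an arc. Both $x$ and $f\circ x$ are differentiable at almost every $t$. Since $f$ is Lipschitz, $f'(x(t);\dot x(t))$ exists at each such $t$. So (d) implies (c). Obviously (c) implies (a), and (a) implies (b) by Proposition 1.

Assume (b), and let

$$D=\{A\text{ real symmetric}\mid0\le A\le I,\ \operatorname{tr}A\ge n-k\}.$$

If a matrix has rank at most $k$, the orthogonal projection on its kernel belongs to $D$ and is orthogonal to that matrix. Hence $E$ satisfies the support condition for $D$.

We construct a mapping into $\mathbb C^n$ and take its real part. For the rest of this proof, $\|\cdot\|$ is the operator norm of a complex matrix, and $^*$ denotes the adjoint. Put

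$$\beta_j=\frac1{15nj},\qquad\gamma=\frac1{8n},\qquad\text{so that}\qquad\sum_j\beta_j=\infty,\qquad13\sum_j\beta_j^2\le\gamma.$$

*Step 1: the construction.* We define decreasing open sets $U_j\supset E$ and Lipschitz mappings $F_j:R^n\to\mathbb C^n$, smooth on $U_j$. The Jacobians $R_j=\nabla F_j$ will satisfy

$$\|R_j^*R_j-I\|\le13\sum_{l\le j}\beta_l^2\tag{4.1}$$

almost everywhere, and hence throughout $U_j$. In particular, $R_j$ and its inverse have norm at most 2.

Begin with $U_0=R^n$, $F_0(z)=z$ and $r_0\equiv1$. Once $F_j$ and $U_j$ are known, put

$$r_j(z)=\min\{r_{j-1}(z),\,2^{-j},\,\rho_j(z)\}.$$

Here $\rho_j(z)$ is the supremum of the radii of open balls centered at $z$, contained in $U_j$, on which $R_j$ has oscillation at most $2^{-j}$; it is zero off $U_j$. The function $r_j$ is 1-Lipschitz and is positive exactly on $U_j$.

To pass from $j-1$ to $j$, let $M=(R_{j-1}^*)^{-1}$ on $U_{j-1}$. Apply the Multiplier Theorem with

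$$G=U_{j-1},\qquad\delta=\min\Big\{2^{-j-1}r_{j-1},\ \frac{\beta_j}{2+|\nabla M|}\Big\}.$$

It supplies $g_j$ and $U_j$. Set

$$F_j=F_{j-1}+i\beta_jMg_j\quad\text{on }U_{j-1},\qquad F_j=F_{j-1}\quad\text{elsewhere}.$$

Then

$$|F_j-F_{j-1}|\le2^{-j}r_{j-1}.\tag{4.2}$$

Let $A_j$ be the point nearest to $\nabla g_j$ in $D$ on $U_j$, and in $D^0$ on $U_{j-1}\setminus U_j$. In either case $A_j$ is symmetric and $0\le A_j\le I$. Almost everywhere on $U_{j-1}$, and everywhere on $U_j$,

$$\Delta_j:=R_j-R_{j-1}=i\beta_j(R_{j-1}^*)^{-1}A_j+Y_j,\qquad\|Y_j\|\le\beta_j^2.\tag{4.3}$$

Thus $\|\Delta_j\|\le3\beta_j$. Because $A_j$ is symmetric, the terms of first order cancel in

$$R_j^*R_j-R_{j-1}^*R_{j-1}=R_{j-1}^*Y_j+Y_j^*R_{j-1}+\Delta_j^*\Delta_j.$$

The right side has norm at most $13\beta_j^2$. By (4.2) and (4.3), $F_j-F_{j-1}$ is Lipschitz, with zero gradient almost everywhere off $U_{j-1}$. This establishes (4.1).

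The mappings $F_j$ are 2-Lipschitz and converge to a mapping $F$ with $|F-F_j|\le2^{-j}r_j$. Put $f=\operatorname{Re}F$.

Let $z\in E$, $|v|=1$ and $r=r_j(z)$. Since $r_j(z+rv)\le2r$,

$$\Big|\frac{F(z+rv)-F(z)}r-R_j(z)v\Big|\le4\cdot2^{-j}.\tag{4.4}$$

Consequently, if $f'(z;v)$ exists, then $\operatorname{Re}R_j(z)v$ converges.

*Step 2: an area estimate.* Let $w_j=\xi_j+i\zeta_j$ be a bounded sequence of complex vectors with $|w_j-w_{j-1}|=O(\beta_j)$. We claim that if $\xi_j$ has a limit $\xi$, then

$$\sum_{j\le J}\operatorname{Im}\big(w_{j-1}^*(w_j-w_{j-1})\big)=o\Big(\sum_{j\le J}\beta_j\Big).\tag{4.5}$$

Indeed, with $c_j=(2\xi-\xi_j)\cdot\zeta_j$, the $j$th term equals

$$(\xi_{j-1}+\xi_j-2\xi)\cdot(\zeta_j-\zeta_{j-1})+c_j-c_{j-1}.$$

The first part is $o(\beta_j)$. The second has bounded partial sums.

*Step 3: the field.* For $z\in E$, define

$$\bar A_J(z)=\frac{\sum_{j\le J}\beta_jA_j(z)}{\sum_{j\le J}\beta_j}\in D,\qquad\tau(z)=\{v\mid\bar A_J(z)v\to0\}.$$

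This is a subspace. Computing the trace in an orthonormal basis adapted to it gives

$$n-k\le\operatorname{tr}\bar A_J(z)\le n-\dim\tau(z)+o(1).$$

Hence $\dim\tau(z)\le k$.

The seminorm $p(z,v)=\limsup_J|\bar A_J(z)v|$ is Borel in $z$, and

$$\operatorname{dist}(v,\tau(z))=\lim_{l\to\infty}\ \inf_{w\in\mathbb Q^n}\{|v-w|+l\,p(z,w)\}.$$

These distances are therefore Borel in $z$. By polarization, so is the projection on $\tau(z)$. Thus $\tau$ is a $k$-field.

Suppose $f'(z;v)$ exists, and take $w_j=R_j(z)v$. By (4.3),

$$\operatorname{Im}\big(w_{j-1}^*(w_j-w_{j-1})\big)=\beta_j\,v\cdot A_j(z)v+O(\beta_j^2).$$

Now (4.4) and (4.5) imply $v\cdot\bar A_J(z)v\to0$. Since $|\bar A_Jv|^2\le v\cdot\bar A_Jv$, we have $v\in\tau(z)$. This proves (d).

*Step 4: projections of rank $k+1$.* Suppose $Pf$ is differentiable at $z\in E$. By (4.4), the matrices $w_j=PR_j(z)$ have convergent real parts. Regarded as vectors, they satisfy (4.5).

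Write $R=R_{j-1}(z)$ and $Q=R^*P(R^*)^{-1}$. By (4.3), the $j$th term of (4.5) is

$$\beta_j\operatorname{Re}\operatorname{tr}(QA_j)+O(\beta_j^2).$$

Let $R=VS$ be the polar decomposition, with $V$ unitary. By (4.1), $\|S-I\|\le\gamma$ and $\|S^{-1}-I\|\le2\gamma$. Since $Q=SQ_0S^{-1}$ with $Q_0=V^*PV$, we have $\|Q-Q_0\|\le4\gamma$.

The matrix $Q_0$ is an orthogonal projection of rank $k+1$, so

$$\operatorname{tr}(Q_0A_j)\ge k+1-\operatorname{tr}(I-A_j)\ge1.$$

Therefore $\operatorname{Re}\operatorname{tr}(QA_j)\ge1-4\gamma n=\tfrac12$ for every $j$, contrary to (4.5). ∎

**COROLLARY 1.** *For a Borel set $E\subset R^n$, the following are equivalent.*

(i) *$E$ has Lebesgue measure zero.*

(ii) *There is a Borel function $p:R^n\to R^n$, with $|p|=1$ on $E$, such that $p(x(t))\cdot\dot x(t)=0$ almost everywhere along every arc.*

(iii) *Some Lipschitz mapping $R^n\to R^n$ is differentiable at no point of $E$.*

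*Proof.* If (i) holds, Proposition 2 gives (b) with $k=n-1$, and (iii) follows. For (ii), normalize the first nonzero projection of a coordinate vector on $\tau(z)^\perp$, and put $p=0$ off $E$.

Conversely, (iii) implies (i) by Rademacher's theorem. If (ii) holds, apply it to segments parallel to the axes. Fubini's theorem gives $p=0$ almost everywhere, which implies (i). ∎

In (ii), the Lagrangians $L$ and $L+p(z)\cdot v$ define the same Bolza functional, although the costate argument of the Hamiltonian is translated by a unit vector at every point of $E$. In (iii), the dimension of the target cannot be lowered. Preiss and Speight [16] showed that for $m<n$ some null set contains a point of differentiability of every Lipschitz mapping $R^n\to R^m$.

The fields in the theorem are automatically uniform in the sense of [3]. Let $C\ne\{0\}$ be a closed convex cone lying, except for the origin, in an open half-space bounded by a hyperplane through the origin. The *$C$-width* of an open set is the supremum of the length traveled in it by arcs with $\dot x\in C$ almost everywhere. A set has $C$-width zero if it lies in open sets of arbitrarily small $C$-width. This property is preserved by countable unions.

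**COROLLARY 2.** *If a field $\tau$ on a Borel set $E$ is obeyed by every arc, then for each such cone $C$ the set*

$$\{z\in E\mid\tau(z)\cap C=\{0\}\}$$

*has $C$-width zero. In particular, a Borel set meeting every rectifiable curve in a set of length zero has $C$-width zero for every such $C$.*

*Proof.* For $l=1,2,\dots$, let

$$D_l=\{p\mid|p|\le l,\ p\cdot v\ge|v|\text{ for all }v\in C\}.$$

Let $E_l$ consist of the points $z\in E$ with $|z|\le l$ for which $\tau(z)^\perp$ meets $D_l$. These sets are Borel, since $D_l$ is compact. By separation, their union is the set in the statement.

By Proposition 1, each nonempty $E_l$ satisfies the support condition for $D_l$. Choose $U$ as in (3.7), and intersect it with the open ball of radius $l+1$. For an arc with velocity in $C$, the length between its first and last visits to the closure of this ball is bounded by a constant $c$ depending only on $C$ and $l$. Apply (3.7) to that portion, reparametrized on $[0,1]$. It shows that $U$ has $C$-width at most $\delta(2+c)$.

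For the last assertion, the area formula shows that every arc obeys the zero field. ∎

Our final result concerns sets which depend on time. For compact sets, an arc meeting the set can be found as a limit of arcs meeting its neighborhoods. For Borel sets that argument is unavailable, but the conclusion survives.

**EXISTENCE THEOREM 2.** *Let $E$ be a Borel subset of $[0,1]\times R^n$. Exactly one of the following is true.*

(i) *Some arc satisfies $(t,x(t))\in E$ on a set of times of positive measure.*

(ii) *For each $\varepsilon>0$ there is an open set $U\supset E$ such that every arc satisfies*

$$\operatorname{meas}\{t\mid(t,x(t))\in U\}\le\varepsilon\Big(1+\int_0^1|\dot x(t)|\,dt\Big).$$

*Proof.* The two statements are clearly incompatible. Suppose (i) fails.

We first show that every arc $s\mapsto(t(s),y(s))$ in $R^{1+n}$ obeys the constant field $\{0\}\times R^n$ on $E$. If not, the set where it lies in $E$ and is differentiable with $\dot t\ne0$ has positive measure. By the definition of the derivative, there are then an integer $l$ and a compact subset $S$ of positive measure such that

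$$|t(s)-t(s')|\ge|s-s'|/l,\qquad|y(s)-y(s')|\le l\,|s-s'|\qquad(s,s'\in S).$$

The set $t(S)$ has positive measure, and $y\circ t^{-1}$ is Lipschitz on it. A Lipschitz extension to $[0,1]$ satisfies (i), a contradiction.

By Proposition 1, $E$ therefore satisfies the support condition for $D=\{(1,0)\}$. Apply (3.7), with $\delta=\varepsilon/3$, to the arcs $t\mapsto(t,x(t))$. ∎

Under the hypotheses of the Semicontinuity Theorem of [1], the sets $\{x\mid\Phi(x)\le\alpha,\ \max_t|x(t)|\le r\}$ are weakly compact, so $\int|\dot x|\,dt$ is bounded on them. Suppose no arc spends positive time in a Borel set $E$. Then changes in $L$ of a prescribed bounded size, made on a sufficiently small open neighborhood of $E$, have a uniformly small effect on $\Phi$ over such a level set.
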